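# The Exact Contraction Factor and the Localization Error of Continuous-Time Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how errors propagate through policy iteration (PI) for a discounted diffusion with controlled drift. The end-to-end guarantee of Yao, Zhang, Yang and Zhu for PhiBE-PI rests on a propagation bound of order $R(2^{-N/2}+\gamma+\Delta t+e^{-R})$, proved for sufficiently large discount rates. We show that at every discount rate $\beta>0$, and in every dimension, an exact PI step contracts the uniform value error by

$$\rho=\frac{2}{1+\sqrt{1+8\beta/\omega^2}},$$

where $\omega$ is the ratio of control strength to noise. An explicit example shows that no smaller constant is possible.

Three further examples limit how far the propagation bound can be improved. In one smooth problem, the error stays geometric forever, with ratio larger than $\rho/e$. In another, greedy errors of size $\delta$ cause a loss of order $\delta/(\beta(1-\rho))$, which matches our upper bound. In the third, improvement is exact throughout the sampled ball, yet the loss has order $Re^{-\sqrt{2\beta}R}$. This is $R$ times the largest discounted probability of leaving the ball. Thus the factor $R$ can be removed from the first three terms of the bound, but it is real in the last.

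## 1 Introduction

Off-policy control from a fixed batch is usually analyzed in two stages. One first bounds the error of the critic on the region covered by the data, and then follows this error through policy improvement. For a Markov decision process with discount factor $\alpha$, the second stage is classical. Exact PI [2] contracts by $\alpha$, greedy errors are amplified by $(1-\alpha)^{-2}$, and this amplification can occur [3, Section 6.2]. For a diffusion sampled at intervals $\Delta t$, however, $\alpha=e^{-\beta\Delta t}$ tends to one and both estimates become vacuous.

One route to a continuous-time theory views PI as Newton's method [5]. It gives local quadratic convergence under regularity conditions [6] and superlinear convergence on bounded domains [7]. Entropy-regularized problems admit superexponential rates at large discount [8]. These results do not determine the worst case for hard-greedy improvement on the whole space.

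A second route uses energy estimates or maximum principles. It gives geometric rates on finite horizons [9, 10] and at large discount rates [11]. The closest work to ours, by Yao, Zhang, Yang and Zhu [1], follows this route. They allow a critic that is accurate only on the ball $B_{2R}$, and they bound the loss on $B_R$. The threshold on the discount rate is not explicit, and no lower bounds are given.

A third route treats controlled covariance. Convergence [12, 13] and algebraic rates [13] are now known in that setting. The argument in [13] compares the error at a state with the one-step improvement at that state, as ours does. It does not yield a contraction.

To our knowledge, none of these works answers a basic question: which number replaces $\alpha$ in continuous time, and does it govern the effect of inaccurate and missing data?

We make three contributions. First, we prove that the number is $\rho$: it is a contraction factor at every discount rate, and it is the smallest one. Second, we construct a problem on which exact PI moves as a travelling wave, which determines the worst asymptotic ratio within a factor $e$. Third, we bound the effects of greedy errors and of incomplete coverage, and we attain the order of both bounds with a two-cycle of constant policies.

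The upper bound stops an optimal trajectory when a likelihood ratio first falls to a uniformly distributed level. This stopping time comes from the maximal agreement coupling of Ernst, Kendall, Roberts and Rosenthal [14] and Völlering [15]. We combine it with the performance-difference identity [16] and a pointwise recursion in the spirit of Munos [4]. That oscillating policies can amplify errors is known in discrete time [3].

Section 2 fixes the setting. Section 3 gives the upper bounds, Section 4 gives the examples, and Section 5 lists what remains open. The longer proofs are in the appendices.

## 2 Problem setup and the propagation gap

### 2.1 Controlled diffusions and greedy defects

A policy is a Borel map $\pi:\mathbb R^d\to\mathcal A$. Its dynamics and value are

$$ds_t=b(s_t,\pi(s_t))\,dt+\sigma(s_t,\pi(s_t))\,dW_t,\qquad V^\pi(s)=\mathbb E^\pi_s\int_0^\infty e^{-\beta t}r(s_t,\pi(s_t))\,dt .$$

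Throughout, we use the dynamics assumption of [1].

**Assumption A1 (Global dynamics).** *The set $\mathcal A\subset\mathbb R^m$ is compact. The functions $r,b,\sigma$ are bounded and have bounded continuous derivatives up to order three. The covariance $\sigma\sigma^\top=\Sigma_0(s)\succeq\lambda_0I$, with $\lambda_0>0$, does not depend on the action.*

Write $r_{\max},b_{\max},\sigma_{\max}$ for the suprema of $|r|,|b|,\|\sigma\|_{\rm op}$, and set $\mathcal L^a=b(\cdot,a)\cdot\nabla+\frac12\Sigma_0:\nabla^2$. We use the following standard facts [17, 18].

- Each policy determines a unique law $\mathbb P^\pi_s$.
- The value $V^\pi$ is the unique bounded solution of $(\beta-\mathcal L^\pi)V=r^\pi$ in $\bigcap_{p<\infty}W^{2,p}_{\rm loc}$. Its gradient is bounded and continuous, and Itô's formula applies to it.
- Some policy $\pi^*$ attains $V^*=\sup_\pi V^\pi$.

Actions are ranked by the score

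$$H^\pi(s,a):=r(s,a)+b(s,a)\cdot\nabla V^\pi(s).$$

For a sequence of policies $(\pi_k)$, define the *error* and the *greedy defect* by

$$w_k:=V^*-V^{\pi_k},\qquad \xi_k(s):=\max_aH^{\pi_k}(s,a)-H^{\pi_k}(s,\pi_{k+1}(s)).$$

The sequence is *exact* if every $\xi_k$ vanishes.

### 2.2 The PhiBE propagation bound

The PhiBE surrogate replaces $b$ and $\Sigma_0$ by

$$b_{\Delta t}=\mathbb E[s'-s]/\Delta t,\qquad \Sigma_{\Delta t}=\mathbb E[(s'-s)(s'-s)^\top]/\Delta t,$$

where $s'$ is reached from $s$ by holding the action $a$ for time $\Delta t$. Let $\mathcal L^a_{\Delta t}$ and $V^\pi_{\Delta t}$ be its generator and value, and let $\beta Q^\pi_{\Delta t}=r+\mathcal L^a_{\Delta t}V^\pi_{\Delta t}$.

**Definition 2.1 (PhiBE path).** A sequence of $C^1$ policies with uniformly bounded gradients is a *PhiBE path with budget $\gamma$* if each $\pi_{k+1}$ is greedy for a critic $\widehat Q_k$ satisfying

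$$\|\Delta_k\|_{L^{2d}(B_{2R})}\le\gamma,\qquad \Delta_k:=\beta\max_a|Q^{\pi_k}_{\Delta t}-\widehat Q_k|.$$

The proof of [1, Theorem E.3] uses these properties of the iterates. For large $\beta$, small $\Delta t$ and $R\ge1$, it gives

$$\sup_{B_R}|V^*_{\Delta t}-V^{\pi_N}_{\Delta t}|\le CR\,\bigl(2^{-N/2}+\gamma+\Delta t+e^{-R}\bigr).\tag{1}$$

Theorems 4.11 and 4.14 of [1] apply (1) with a budget $\gamma=\Gamma(\epsilon_Q)$ derived from the mean-square error $\epsilon_Q$ of the critic.

## 3 An Effective Discount Factor

**Definition 3.1.** The *control-to-noise ratio* is

$$\omega:=\sup_{s,a,a'}\bigl|\Sigma_0(s)^{-1/2}\bigl(b(s,a)-b(s,a')\bigr)\bigr|,$$

which we assume positive. Define $\nu>0$ and the *effective discount factor* $\rho$ by

$$\tfrac12\omega^2\nu(\nu+1)=\beta,\qquad \rho:=\frac1{1+\nu}=\frac2{1+\sqrt{1+8\beta/\omega^2}}.$$

Since $1/\nu=1/(\nu+1)+1/(\nu(\nu+1))$, we have

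$$\frac1{1-\rho}=1+\rho+\frac{\omega^2}{2\beta}.\tag{2}$$

### 3.1 One improvement step

Let $\Omega$ be an open ball or all of $\mathbb R^d$, and let $T$ be its exit time. A term discounted to an infinite time is zero. Let $\Lambda^k_t$ be the density process of $\mathbb P^{\pi_{k+1}}_s$ with respect to $\mathbb P^{\pi^*}_s$, and set

$$\tau^k_y:=\inf\{t:\Lambda^k_t\le y\},\qquad 0<y<1.$$

**Lemma 3.2 (One-step comparison).** *For arbitrary policies $\pi_k,\pi_{k+1}$ and $s\in\Omega$,*

$$\int_0^1\mathbb E^{\pi^*}_se^{-\beta\tau^k_y}\,dy\le\rho,\tag{3}$$

*and*

$$\begin{aligned}w_{k+1}(s)\le{}&\int_0^1\mathbb E^{\pi^*}_s\Bigl[e^{-\beta(\tau^k_y\wedge T)}w_k(s_{\tau^k_y\wedge T})\Bigr]dy\\&+\mathbb E^{\pi_{k+1}}_s\Bigl[\int_0^Te^{-\beta t}\xi_k(s_t)\,dt+e^{-\beta T}(w_{k+1}-w_k)(s_T)\Bigr].\end{aligned}\tag{4}$$

The proof is in Appendix A.1. The lemma says that a greedy step is at least as good as acting optimally for a random time and then returning to $\pi_k$. This time is not too short, because noise makes the two policies hard to distinguish.

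### 3.2 Propagation of errors

A *barrier* for a ball $\Omega$ is a function $h\in C^2(\overline\Omega)$ with $0<h\le1$, with $h=1$ on $\partial\Omega$, and with $\mathcal L^ah\le\beta h$ for every action. Under any policy, $e^{-\beta t}h(s_t)$ is then a supermartingale up to time $T$. In particular, $\mathbb E^\pi_se^{-\beta T}\le h(s)$. When $\Omega=\mathbb R^d$, the boundary conditions and all terms containing $h$ below are omitted.

**Theorem 3.3 (Propagation at every discount rate).** *Let $\beta>0$, and let $\pi_0,\dots,\pi_N$ be arbitrary policies. Suppose that $\varepsilon,M,J\ge0$ satisfy, for all $k<N$,*

$$\sup_{s\in\Omega}\mathbb E^{\pi_{k+1}}_s\int_0^Te^{-\beta t}\xi_k(s_t)\,dt\le\varepsilon,$$

*and that $w_k\le M$ and $w_{k+1}-w_k\le J$ on $\partial\Omega$. Then, on $\Omega$,*

$$w_N\le\rho^N\|w_0\|_\infty+Mh+\frac{\varepsilon+Jh\log(e/h)}{1-\rho}.\tag{5}$$

*In particular, every exact sequence satisfies $\|w_{k+1}\|_\infty\le\rho\|w_k\|_\infty$.*

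*Proof.* Define the positive linear operator

$$\mathcal S_kf(s):=\int_0^1\mathbb E^{\pi^*}_s\bigl[e^{-\beta\tau^k_y}f(s_{\tau^k_y});\ \tau^k_y<T\bigr]\,dy.$$

By (3), $\mathcal S_k1\le\rho$. By optional stopping, $\mathcal S_kh\le h$. Hence

$$\mathcal S_k\min\{\rho^j,h\}\le\min\{\rho^{j+1},h\}.$$

For $k<N$, the function $f_k:=(w_k-Mh)_+$ vanishes on $\partial\Omega$. Insert $w_k\le f_k+Mh$ into (4) and use optional stopping again. This gives $f_{k+1}\le\mathcal S_kf_k+\varepsilon+Jh$. By induction,

$$f_N\le\rho^N\|w_0\|_\infty+\sum_{j<N}\bigl(\varepsilon\rho^j+J\min\{\rho^j,h\}\bigr).$$

Finally,

$$(1-\rho)\sum_{j\ge0}\min\{\rho^j,h\}\le\sum_{j\ge0}\int_{\rho^{j+1}}^{\rho^j}\min\{1,h/y\}\,dy=h\log(e/h).\qquad\square$$

One may always take $M=J=2r_{\max}/\beta$. If $\xi_k\le\delta$ on $\Omega$, one may take $\varepsilon=\delta/\beta$.

**Corollary 3.4 (PhiBE-PI).** *Let $\beta>0$, and let $\kappa>0$ solve $\frac12\sigma_{\max}^2\kappa^2+b_{\max}\kappa=\beta$. For sufficiently small $\Delta t$, every PhiBE path with budget $\gamma$ satisfies*

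$$\sup_{B_R}(V^*-V^{\pi_N})\le\frac{2r_{\max}}\beta\rho^N+C\bigl[\gamma+\Delta t+(1+R)e^{-\kappa R}\bigr].$$

*The constant $C$ depends only on $\beta$, the dimensions, the data in A1 and the bound on the policy gradients.*

The proof is in Appendix A.2.

**Remark 3.5.** As $\beta\to\infty$, we have $\rho\sim\omega/\sqrt{2\beta}$. As $\beta\to0$, we have $1-\rho\sim2\beta/\omega^2$. At long horizons, the bounds are therefore those of a discrete problem with time step $2/\omega^2$, however small the sampling interval is.

## 4 Lower Bounds and Sharpness

In this section, $\beta>0$ and $\omega>0$ are arbitrary. Every example satisfies A1 with $\sigma=I$ and has control-to-noise ratio $\omega$. Each extends to higher dimensions by adding uncontrolled Brownian coordinates.

### 4.1 Policy-iteration error

**Theorem 4.1 (The constant $\rho$ is optimal).** *For every $\rho'<\rho$, there are one-dimensional problems with three actions that admit, respectively:*

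*(a) an exact step between two constant policies with $\|w_1\|_\infty>\rho'\|w_0\|_\infty$, in which the greedy action is unique except at one state;*

*(b) a constant sequence of policies with $\|w_k\|_\infty=1$ that satisfies the hypothesis of Theorem 3.3 on $\mathbb R$ with $\varepsilon=1-\rho'$.*

Thus neither $\rho$ nor the coefficient of $\varepsilon$ in (5) can be lowered. The proof is in Appendix B.

A slow first step does not rule out faster convergence later. The next example does.

**Theorem 4.2 (A geometric rate at every step).** *Let*

$$\rho_\circ:=\frac{\nu^\nu}{(1+\nu)^{1+\nu}}=\rho\,(1+1/\nu)^{-\nu}>\rho/e.$$

*For every $\rho'<\rho_\circ$, there is a one-dimensional problem with an exact sequence $\pi_k(x)=\pi_0(x+kL)$ such that*

$$w_k(x)=\mu^kw_0(x+kL)>0\quad\text{for all }k\ge0,\qquad\text{where }\mu>\rho'.$$

*The policy $\pi_0$ can be chosen smooth with bounded derivatives. Alternatively, it can be chosen as a step function, with the greedy action unique except at one state in each iteration.*

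The proof is in Appendix C.

**Remark 4.3 (Iteration complexity).** Let $N(\epsilon)$ be the worst-case number of exact steps needed to reduce $\|w_k\|_\infty$ to $\epsilon\|w_0\|_\infty$. Theorems 3.3 and 4.2 give

$$\frac{\log(1/\epsilon)}{\log(1/\rho_\circ)}\le N(\epsilon)\le\left\lceil\frac{\log(1/\epsilon)}{\log(1/\rho)}\right\rceil.$$

In the large-discount regime of [1], the ratio of the two denominators tends to one. As $\beta/\omega^2\to0$, they differ by a factor asymptotic to $\log(\omega^2/\beta)$.

**Remark 4.4 (The base in (1)).** We have $\rho\le2^{-1/2}$ exactly when $\beta\ge(1-2^{-1/2})\omega^2$. On the other hand, $\rho_\circ$ decreases in $\nu$ and exceeds $0.71$ at $\nu=1/10$. The rate $2^{-N/2}$ therefore fails for $\beta\le\omega^2/20$. Translating the example preserves its A1 bounds, so for any given $N$ the error can be placed at the origin.

### 4.2 Amplification of greedy errors

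**Theorem 4.5 (The error floor).** *For every $\delta>0$, there is a one-dimensional problem with three actions and a two-cycle of constant policies such that, for all $k$,*

$$\|\xi_k\|_\infty\le\delta,\qquad w_k(0)\ge\frac1{15}\cdot\frac{\delta}{\beta(1-\rho)}.$$

This matches (5) within a factor $15$. By (2), the worst-case floor has order $\delta/\beta+\delta\omega^2/\beta^2$. The proof is in Appendix D.

### 4.3 Localization error

Suppose that a policy is greedy for its own value throughout $B_{2R}$. Theorem 3.3, with $\varepsilon=J=0$ and $N\to\infty$, bounds its loss by $Mh$. One might expect the same limit for any iteration that is exact on $B_{2R}$. This is false.

**Theorem 4.6 (The factor $R$ is necessary).** *Set $\kappa_0=\sqrt{2\beta}$. For every $R\ge1$, there is a two-dimensional problem with three actions, whose A1 bounds do not depend on $R$, with the following properties.*

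*(a) The ball $B_{2R}$ has a barrier satisfying $h\le Ce^{-\kappa_0R}$ on $B_R$.*

*(b) There is a two-cycle of constant policies in which $\pi_{k+1}$ is the unique greedy action at every point of $B_{2R}$. For all $k$,*

$$\frac{\omega^2}{30\beta}\,\kappa_0R\,e^{-\kappa_0R}\le\sup_{B_R}w_k\le CRe^{-\kappa_0R}.$$

*Here $C$ is independent of $R$ and $k$.*

The proof is in Appendix D. The example has $J=2$. It shows that the logarithm in (5) is necessary at every discount rate. For $\beta\le\omega^2$, it also attains the coefficient $J/(1-\rho)$ up to a universal constant.

**Remark 4.7 (The examples are PhiBE paths).** Take any of the sequences above, using the smooth version in Theorem 4.2. Define

$$\beta\widehat Q_k=H^{\pi_k}+\tfrac12\Sigma_0:\nabla^2V^{\pi_k}_{\Delta t}+\xi_k(s)\mathbf 1\{a=\pi_{k+1}(s)\}.$$

Then $\pi_{k+1}$ is greedy for $\widehat Q_k$, and (A.3) below gives $\Delta_k\le\xi_k+C\Delta t$. Each lower bound compares $\pi_k$ with a constant policy. By (A.2), it therefore also holds for the surrogate gap in (1), up to $O(\Delta t)$.

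| Source of error | Term in (1) | Term in (5) | What the examples show |
|---|---|---|---|
| Stopping after $N$ steps | $R2^{-N/2}$ | $\rho^N\lVert w_0\rVert_\infty$ | Exact for one step; ratio sharp within $e$ for all $N$ |
| Inexact improvement | $R(\gamma+\Delta t)$ | $\varepsilon/(1-\rho)$ | Coefficient exact; sharp within $15$ for uniform defects |
| Incomplete coverage | $Re^{-R}$ | $Mh+Jh\log(e/h)/(1-\rho)$ | Order $h\log(1/h)$ attained |

## 5 Conclusion

For controlled drift, the contraction factor of PI depends only on $\beta/\omega^2$, and the same factor governs the amplification of greedy errors. Oscillation of the policy can also enlarge the localization error by a factor proportional to the radius of the sampled ball.

The worst asymptotic ratio lies in $[\rho_\circ,\rho]$, and we have not identified it. This leaves a logarithmic gap in the iteration count at long horizons. Our lower bounds concern the propagation step, and we do not claim that the critics in Remark 4.7 arise from a feature class satisfying all the assumptions of [1]. The policy-evaluation results of [1] still require a large discount rate. We have not studied the sharpness of the map $\Gamma$ or of the order in $\Delta t$.

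## References

1. C. Yao, Y. P. Zhang, L. Yang and Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915.
2. R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.
3. D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
4. R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.
5. M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.*, 1979.
6. J. Maeda and S. D. Jacka. Evaluation of the rate of convergence in the PIA. arXiv:1709.06466.
7. K. Ito, C. Reisinger and Y. Zhang. A neural network-based policy iteration algorithm with global $H^2$-superlinear convergence for stochastic games on domains. *Found. Comput. Math.*, 2021.
8. J. Ma, G. Wang and J. Zhang. Convergence analysis for entropy-regularized control problems: a probabilistic approach. arXiv:2406.10959.
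9. B. Kerimkulov, D. Šiška and Ł. Szpruch. Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. *SIAM J. Control Optim.*, 2020.
10. X. Guo, H. V. Tran and Y. P. Zhang. Policy iteration for nonconvex viscous Hamilton–Jacobi equations. Preprint, 2025.
11. H. V. Tran, Z. Wang and Y. P. Zhang. Policy iteration for exploratory Hamilton–Jacobi–Bellman equations. *Appl. Math. Optim.*, 2025.
12. L. Miao. Global Sobolev convergence of Howard iteration for finite-horizon controlled diffusions. arXiv:2609.15607.
13. Z. Wang and Z. Zhou. Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients. arXiv:2612.43583.
14. P. A. Ernst, W. S. Kendall, G. O. Roberts and J. S. Rosenthal. MEXIT: maximal un-coupling times for stochastic processes. *Stochastic Process. Appl.*, 2019.
15. F. Völlering. On maximal agreement couplings. Preprint, 2016.
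16. S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
17. N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.
18. A. Arapostathis, V. S. Borkar and M. K. Ghosh. *Ergodic Control of Diffusion Processes*. Cambridge University Press, 2012.
19. D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 3.2

We drop the superscript $k$. By Girsanov's theorem, under $\mathbb P^{\pi^*}_s$ we have $\Lambda_0=1$ and

$$d\Lambda_t=\Lambda_t\,\vartheta(s_t)\cdot d\widetilde W_t,\qquad \vartheta:=\Sigma_0^{-1/2}(b^{\pi_{k+1}}-b^{\pi^*}),\qquad|\vartheta|\le\omega,$$

where $\widetilde W$ is a Brownian motion. By Itô's formula, the drift of the positive process $e^{-\beta t}\Lambda_t^{-\nu}$ equals the process itself times

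$$-\beta+\tfrac12\nu(\nu+1)|\vartheta|^2\le0.$$

So it is a supermartingale. Since $\Lambda_{\tau_y}=y$ whenever $\tau_y<\infty$, optional stopping gives $\mathbb E^{\pi^*}_se^{-\beta\tau_y}\le y^\nu$. Integrating in $y$ proves (3).

Next, set $q(s,a):=H^{\pi_k}(s,a)-H^{\pi_k}(s,\pi_k(s))$ and $A(s):=\max_aq(s,a)\ge0$. Both functions are bounded. For any policy $\pi$,

$$(\beta-\mathcal L^\pi)(V^\pi-V^{\pi_k})=q(\cdot,\pi(\cdot))\quad\text{a.e.}$$

Hence, for every stopping time $\tau$,

$$(V^\pi-V^{\pi_k})(s)=\mathbb E^\pi_s\Bigl[\int_0^\tau e^{-\beta t}q(s_t,\pi(s_t))\,dt+e^{-\beta\tau}(V^\pi-V^{\pi_k})(s_\tau)\Bigr].\tag{A.1}$$

Taking $\pi=\pi_{k+1}$ and $\tau=T$ gives

$$(w_k-w_{k+1})(s)=\mathbb E^{\pi_{k+1}}_s\Bigl[\int_0^Te^{-\beta t}(A-\xi_k)(s_t)\,dt+e^{-\beta T}(w_k-w_{k+1})(s_T)\Bigr].$$

To bound the term containing $A$, observe that

$$\Lambda_t\ge\min_{u\le t}\Lambda_u=\int_0^1\mathbf 1\{t<\tau_y\}\,dy.$$

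Using first $A\ge0$, then $A\ge q(\cdot,\pi^*(\cdot))$, and then (A.1) with $\pi=\pi^*$, we obtain

$$\begin{aligned}\mathbb E^{\pi_{k+1}}_s\int_0^Te^{-\beta t}A(s_t)\,dt&=\mathbb E^{\pi^*}_s\int_0^Te^{-\beta t}\Lambda_tA(s_t)\,dt\\&\ge\int_0^1\mathbb E^{\pi^*}_s\int_0^{\tau_y\wedge T}e^{-\beta t}q(s_t,\pi^*(s_t))\,dt\,dy\\&=w_k(s)-\int_0^1\mathbb E^{\pi^*}_s\bigl[e^{-\beta(\tau_y\wedge T)}w_k(s_{\tau_y\wedge T})\bigr]dy.\end{aligned}$$

Substituting this into the identity for $w_k-w_{k+1}$ proves (4). $\square$

### A.2 Proof of Corollary 3.4

By [1, Lemma B.1], for small $\Delta t$ the surrogate coefficients have uniformly bounded first derivatives, and

$$|b_{\Delta t}-b|+|\Sigma_{\Delta t}-\Sigma_0|\le C\Delta t.$$

Let $\pi$ be a $C^1$ policy obeying the given gradient bound. Since $|V^\pi_{\Delta t}|\le r_{\max}/\beta$, interior Schauder estimates [19, Chapter 6] give $\|V^\pi_{\Delta t}\|_{C^2}\le C$. Thus

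$$(\beta-\mathcal L^\pi)(V^\pi_{\Delta t}-V^\pi)=(\mathcal L^\pi_{\Delta t}-\mathcal L^\pi)V^\pi_{\Delta t}=O(\Delta t).$$

The maximum principle and interior $W^{2,p}$ estimates with $p>d$ [19, Theorem 9.11] now give

$$\|V^\pi_{\Delta t}-V^\pi\|_{C^1}\le C\Delta t.\tag{A.2}$$

Consequently,

$$\beta Q^\pi_{\Delta t}(s,a)=H^\pi(s,a)+\tfrac12\Sigma_0(s):\nabla^2V^\pi_{\Delta t}(s)+O(\Delta t).\tag{A.3}$$

The middle term does not depend on $a$. Therefore $\xi_k\le2\Delta_k+C\Delta t$.

Krylov's estimate [17, Chapter 2] states that

$$\mathbb E^\pi_s\int_0^\infty e^{-\beta t}|f(s_t)|\,dt\le C\|f\|_{L^p(\mathbb R^d)}\qquad(p\ge d),$$

where $C$ depends only on $d,p,\beta,\lambda_0,b_{\max},\sigma_{\max}$. Apply it to $f=\Delta_k\mathbf 1_{B_{2R}}$ with $p=2d$. Theorem 3.3 then holds on $B_{2R}$ with $\varepsilon=C(\gamma+\Delta t)$.

It remains to construct a barrier. Let $\Psi_n(u)$ be the average of $e^{uv_1}$ over unit vectors $v\in\mathbb R^n$. This modified Bessel function is increasing for $u\ge0$ and satisfies

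$$\Psi_n''+\frac{n-1}u\Psi_n'=\Psi_n,\qquad \Psi_n(u)\asymp_n e^u(1+u)^{-(n-1)/2}.\tag{A.4}$$

For every unit vector $v$, the choice of $\kappa$ gives $\mathcal L^ae^{\kappa v\cdot s}\le\beta e^{\kappa v\cdot s}$. Averaging over $v$ shows that $h(s)=\Psi_d(\kappa|s|)/\Psi_d(2\kappa R)$ is a barrier. By (A.4), $h\le C_de^{-\kappa R}$ on $B_R$. Since $h\log(e/h)$ is increasing on $(0,1]$, the corollary follows from (5). $\square$

## Appendix B. The Extremal Step

Here and in Appendix C, set $\kappa_-=\omega\nu$ and $\kappa_+=\omega(\nu+1)$. Then

$$\tfrac12\kappa_-^2+\tfrac\omega2\kappa_-=\tfrac12\kappa_+^2-\tfrac\omega2\kappa_+=\beta,\qquad\kappa_-/\kappa_+=1-\rho.$$

*Proof of Theorem 4.1.* For $0<\ell<1$, define

$$g(x)=\tanh(x/\ell),\qquad\phi_\pm(x)=\cosh(x/\ell)^{-\ell\kappa_\pm},\qquad\mathcal L_\pm=\tfrac12\partial_x^2\pm\tfrac\omega2g\,\partial_x.$$

Since $\phi_\pm'=-\kappa_\pm g\phi_\pm$ and $g'=(1-g^2)/\ell$,

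$$f_\pm:=(\beta-\mathcal L_\pm)\phi_\pm=\Bigl(\beta+\frac{\kappa_\pm}{2\ell}\Bigr)(1-g^2)\phi_\pm>0.$$

For $|x|\le\sqrt\ell$ we have $\phi_-\le e^{\omega\sqrt\ell}\phi_+$. For $|x|>\sqrt\ell$ we have $1-g^2\le4e^{-2/\sqrt\ell}$. So, uniformly in $x$ as $\ell\to0$,

$$f_-\le(1-\rho+o(1))f_++o(1).$$

The resolvent $G:=(\beta-\mathcal L_+)^{-1}$ is positive, and $Gf_+=\phi_+\le1$. Hence

$$\|Gf_-\|_\infty\le1-\rho+o(1).\tag{B.1}$$

Set $D:=(\mathcal L_--\mathcal L_+)\phi_-=\omega\kappa_-g^2\phi_-\ge0$, so that $(\beta-\mathcal L_+)\phi_-=f_-+D$. Consider the following three actions.

| Action | Drift | Reward |
|---|---|---|
| $*$ | $-\omega g/2$ | $0$ |
| $0$ | $-\omega g/2$ | $-f_-$ |
| $1$ | $\omega g/2$ | $-(1-\ell)D$ |

Clearly $V^*=0$. The policy $\pi_0\equiv0$ has $w_0=\phi_-$, so $\|w_0\|_\infty=1$. Relative to the action $*$, the scores of actions $0$ and $1$ are $-f_-$ and $\ell D$. Thus $\pi_1\equiv1$ is greedy, uniquely so for $x\ne0$. By (B.1),

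$$w_1(0)=(1-\ell)GD(0)=(1-\ell)\bigl(1-Gf_-(0)\bigr)\ge\rho-o(1).$$

This proves (a).

For (b), change the reward of action $1$ to $-(f_-+D)$ and take $\pi_k\equiv1$ for all $k$. Then $w_k=\phi_-$ and $\xi_k=f_-$, so (B.1) gives the claim. $\square$

## Appendix C. The Travelling Wave

We prove Theorem 4.2. Take $\mathcal A=[0,1]$, drift $\omega(\frac12-a)$ and reward $-c(x)a$. We first construct the increments of the value functions, and then recover a positive cost $c$ from them.

### C.1 The profile

Define $L$ by $e^{-\omega L}=1-\rho$, so that $e^{-\kappa_-L}-e^{-\kappa_+L}=\rho_\circ$. For small $\ell\in(0,L/3)$, choose smooth functions $\zeta,\theta:\mathbb R\to[0,1]$ such that:

- $\zeta=1$ on $(-\infty,-\ell]$ and $\zeta=0$ on $[0,\infty)$;
- $\theta=0$ on $(-\infty,0]$, $\theta\ge1-\ell$ on $[\ell,\infty)$, and $\theta=1$ on $[L-\ell,\infty)$.

Let $\psi$ solve $\mathcal L^\zeta\psi=\beta\psi$, with $\psi$ proportional to $e^{\kappa_+x}$ on $(-\infty,-\ell]$ and $\psi(0)=1$. Both $\psi$ and $\psi'$ are positive, because $\psi''=2\beta\psi>0$ would hold at a first zero of $\psi'$. Let $u>0$ be the bounded solution of

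$$(\beta-\mathcal L^\zeta)u(x)=\omega\,\theta(x)\,\zeta(x-L)\,\psi'(x-L),$$

and set $\mu:=u(0)$. The source is supported in $[0,L]$, so

$$u=\mu\psi\ \text{ on }(-\infty,0],\qquad u(x)=u(L)e^{-\kappa_+(x-L)}\ \text{ on }[L,\infty).\tag{C.1}$$

As $\ell\to0$, the drift and the source remain bounded and converge almost everywhere. The equation bounds $u''$ uniformly. By Arzelà–Ascoli, uniqueness and (C.1), $u$ and $u'$ converge uniformly to $u^\circ$ and $(u^\circ)'$, where $u^\circ$ solves

$$\bigl(\beta-\tfrac12\partial_x^2-\tfrac\omega2\partial_x\bigr)u^\circ=\omega\kappa_+e^{\kappa_+(x-L)}\quad\text{on }[0,L].$$

The boundary conditions are $(u^\circ)'=\kappa_+u^\circ$ at $0$ and $(u^\circ)'=-\kappa_+u^\circ$ at $L$. With $S:=\kappa_++\kappa_-$, the solution is

$$u^\circ(x)=-e^{\kappa_+(x-L)}+\frac{e^{-\kappa_-L}}S\bigl(2\kappa_+e^{\kappa_-x}-\omega e^{-\kappa_+x}\bigr).\tag{C.2}$$

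In particular, $u^\circ(0)=\rho_\circ$ and $u^\circ(L)=\frac\omega S(1-e^{-SL})$. Hence $\rho'<\mu<1$ for small $\ell$.

### C.2 The cost

For $k\in\mathbb Z$, let $I_k=[-(k+1)L,-kL]$ and define

$$\pi_k(x)=\zeta(x+kL),\qquad\theta_k(x)=\theta(x+(k+1)L),\qquad u_k(x)=\mu^ku(x+(k+1)L).$$

By (C.1), $u_k'>0$ to the left of $I_k$ and $u_k'<0$ to its right, endpoints included. Moreover,

$$(\beta-\mathcal L^{\pi_{k+1}})u_k=\omega\,\theta_k\pi_k\,u_{k-1}'.\tag{C.3}$$

Now put

$$w_k:=\sum_{j\ge k}u_j,\qquad c:=\omega\sum_{j\in\mathbb Z}\theta_{j+1}u_j'.$$

We show in C.3 that $w_k$ is indeed the error of $\pi_k$. On a bounded interval, the terms of $c$ vanish for all sufficiently negative $j$. Both series therefore converge locally with all derivatives. Also,

$$w_k(x)=\mu^kw_0(x+kL),\qquad c(x-L)=\mu c(x).$$

We claim that $c>0$ for small $\ell$. It suffices to check this on $I_0$, where

$$c/\omega=\theta_0w_{-1}'+(1-\theta_0)w_0'.\tag{C.4}$$

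Write $y=x+L\in[0,L]$. In the limit $\ell\to0$, (C.1) and (C.2) give

$$w_{-1}=\frac{2\kappa_+}Se^{\kappa_-(y-L)}+\left[\frac{\rho_\circ u^\circ(L)}{1-\rho_\circ e^{-\kappa_+L}}-\frac\omega Se^{-\kappa_-L}\right]e^{-\kappa_+y}.$$

The bracket is negative because $\rho_\circ<e^{-\kappa_-L}$. So in the limit, $w_{-1}'>0$ on all of $I_0$, and $w_0'(-L)=\rho_\circ w_{-1}'(0)>0$.

For small $\ell$, both derivatives in (C.4) are therefore positive on $[-L,-L+\ell]$. On the rest of $I_0$, we have $1-\theta_0\le\ell$, while $w_{-1}'$ is bounded away from zero and $w_0'$ is bounded. This proves the claim.

### C.3 Evaluation and improvement

Set

$$g_k:=\omega w_k'-c=\omega\sum_{j\ge k}(1-\theta_{j+1})u_j'-\omega\sum_{j<k}\theta_{j+1}u_j'.$$

This function has three properties.

1. To the left of $I_k$, the second sum vanishes and each term of the first is nonnegative. So $g_k\ge0$ there. Equality holds within distance $\ell$ of $I_k$, and hence wherever $\pi_{k+1}<1$ in this region.
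2. On $I_k$, we have $g_k=-\omega\theta_ku_{k-1}'\le0$ and $\pi_{k+1}=0$.
3. To the right of $I_k$, we have $w_k'<0<c$. So $g_k<0$, and $\pi_k=\pi_{k+1}=0$.

Let $E_k:=(\beta-\mathcal L^{\pi_k})w_k-c\pi_k$. By (C.3),

$$E_k-E_{k+1}=\omega\theta_k\pi_ku_{k-1}'+(\pi_k-\pi_{k+1})g_k.$$

To the left of $I_k$, this vanishes by property 1, since $\theta_k=0$ and $\pi_k=1$ there. On $I_k$, the two terms cancel. To the right of $I_k$, both are zero. Since $E_k\to0$ pointwise as $k\to\infty$, every $E_k$ vanishes.

Now modify $c$ on $[1,\infty)$ so that it is smooth, positive and eventually constant. For $k\ge0$, this changes neither the equation $E_k=0$ nor properties 1–3. The relation $c(x-L)=\mu c(x)$ controls all derivatives on $(-\infty,1]$, so A1 holds.

The action $0$ earns zero and all rewards are nonpositive, so $V^*=0$. The equation $E_k=0$ gives $V^{\pi_k}=-w_k$. Hence

$$H^{\pi_k}(x,a)=a\,g_k(x)-\tfrac\omega2w_k'(x).$$

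By properties 1–3, $\pi_{k+1}$ is greedy. This proves the version with smooth policies.

### C.4 Removing the ties

Take instead $\zeta=\mathbf 1_{(-\infty,0)}$. Choose a smooth $\theta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[L,\infty)$, lies strictly between these values on $(0,L)$, and is at least $1-\ell$ on $[\ell,\infty)$.

The same argument applies, with the differential equations holding almost everywhere. Now $g_k>0$ for $x<-(k+1)L$ and $g_k<0$ for $x>-(k+1)L$.

Only the smoothness of $c$ needs a new proof. On $(-(k+2)L,-kL)$,

$$g_k=\omega(1-\theta_{k+1})u_k'-\omega\theta_ku_{k-1}'.$$

By (C.1), each derivative here equals a single exponential wherever its coefficient is nonzero. Thus $g_k$ is smooth on this interval. There $(\beta-\mathcal L^0)w_k=-g_k$, so $w_k$ and $c=\omega w_k'-g_k$ are smooth as well. These intervals cover $\mathbb R$. $\square$

## Appendix D. The Two-Cycle

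### D.1 A common construction

Write $s=(x,z)$ and $y=\omega x/2$. Define

$$v(x)=\frac2\pi\arctan y,\qquad p(x)=\frac{\omega}{2\sqrt{1+y^2}},\qquad g(x)=\frac{\omega y}{2(1+y^2)}.$$

Then $|v|<1$, $v'>0$, $|g|<p\le\omega/2$ and $\frac12v''=-gv'$.

Let $\eta(z)>0$ be smooth and bounded with bounded derivatives, and set $m:=\beta\eta-\frac12\eta''$. The coordinate $z$ is a Brownian motion. The actions are $a\in\{-1,0,1\}$, with the following drifts in $x$ and rewards:

$$b(x,\pm1)=\mp p,\qquad b(x,0)=-g,\qquad r(s,a)=\eta\,(p+ag)\,v'+a\,m\,v.$$

The control-to-noise ratio is $2p(0)=\omega$. For $a=\pm1$,

$$(\beta-\mathcal L^a)(a\eta v)=amv-a\eta(-ap-g)v'=r(\cdot,a).$$

The constant policies $\pm1$ therefore have values $\pm\eta v$. The scores for the policy $+1$ are

$$H(+1)=\eta v'g+mv,\qquad H(0)=\eta v'(p-g),\qquad H(-1)=\eta v'(2p-g)-mv.$$

Thus

$$H(-1)-H(+1)>-2mv,\qquad H(-1)-H(0)>-mv.\tag{D.1}$$

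The problem is invariant under $(x,a)\mapsto(-x,-a)$. It follows that the sequence $\pi_k\equiv(-1)^k$ satisfies $\xi_k\le2|m|$, and that $\pi_{k+1}$ is uniquely greedy wherever $m=0$.

We compare this cycle with the constant policy $0$. Under that policy, $x_t$ is independent of $z_t$ and has stationary density $v'/2$. The stationary mean of $pv'$ is

$$\frac12\int_{\mathbb R}p\,(v')^2\,dx=\frac{\omega^2}{2\pi^2}\int_{\mathbb R}(1+y^2)^{-5/2}\,dy=\frac{2\omega^2}{3\pi^2}>\frac{\omega^2}{15}.$$

Since the drift $-g$ is odd, $|x_t|$ is a continuous strong Markov process. Run one copy from zero and one from stationarity, and let them coalesce when they meet. The first copy never exceeds the second. Since $pv'$ decreases in $|x|$, we get $\mathbb E_0(pv')(x_t)\ge\omega^2/15$ for all $t$.

The Green function of $\beta-\frac12\partial_z^2$ is $\kappa_0^{-1}e^{-\kappa_0|z-z'|}$, and $V^{\pi_k}(0,z)=0$. Therefore

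$$w_k(0,z)\ge\frac{\omega^2}{15\kappa_0}\int_{\mathbb R}e^{-\kappa_0|z-z'|}\eta(z')\,dz'.\tag{D.2}$$

### D.2 Proof of Theorem 4.5

Take $\eta\equiv\delta/(2\beta)$. Then $m=\delta/2$, and the coordinate $z$ can be discarded. Add $\delta/2$ to the reward of action $0$. By (D.1), we still have $\xi_k\le\delta$. The value of the constant policy $0$ increases by $\delta/(2\beta)$. The comparison in (D.2), together with (2), gives

$$w_k(0)\ge\frac\delta\beta\left(\frac12+\frac1{15}\cdot\frac{\omega^2}{2\beta}\right)\ge\frac\delta{15\beta(1-\rho)}.\qquad\square$$

### D.3 Proof of Theorem 4.6

Fix a smooth positive function $\eta_0$ that equals $e^{\kappa_0z}$ for $z\le0$ and is constant for $z\ge1$. Take $\eta(z)=\eta_0(z-2R)$. The A1 bounds do not depend on $R$. Moreover, $m=0$ on $\{z\le2R\}\supset B_{2R}$, so the cycle is uniquely greedy there.

Apply (D.2) at $z=R$, keeping only $z'\in[R,2R]$. The integrand equals $e^{-\kappa_0R}$ throughout this interval. By continuity of $w_k$,

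$$\sup_{B_R}w_k\ge w_k(0,R)\ge\frac{\omega^2}{15\kappa_0}Re^{-\kappa_0R}=\frac{\omega^2}{30\beta}\kappa_0Re^{-\kappa_0R}.$$

For the barrier, note that $s\cdot b(s,a)\le|x|\,p(x)\le1$. For an increasing radial function $F(|s|)$ in the plane, it follows that

$$\mathcal L^aF\le\tfrac12F''+\frac3{2|s|}F'.$$

By (A.4), $h(s)=\Psi_4(\kappa_0|s|)/\Psi_4(2\kappa_0R)$ is a barrier, and $h\le Ce^{-\kappa_0R}$ on $B_R$. This proves (a).

Finally, $|w_{k+1}-w_k|=2\eta|v|\le2$ on $\partial B_{2R}$. Apply Theorem 3.3 with $\varepsilon=0$, $J=2$ and $M=2r_{\max}/\beta$. Letting $N\to\infty$ through even and through odd integers gives the upper bound in (b). $\square$
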